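# SPARQL over a Web of Linked Data: An Exact Classification of Computability

Claude

*Autonomous unpublished manuscript*

**Abstract.** Hartig studied core SPARQL (AND, UNION, OPT, FILTER) over possibly infinite Webs of Linked Data. He showed that under full-Web semantics a query is eventually computable exactly if it is monotonic, and he gave sufficient conditions for reachability-based semantics. We give an exact classification for full-Web semantics and for every reachability criterion. It rests on the *degree* of a query, which counts how often a solution can appear and disappear when documents are added to a Web that cannot be explored exhaustively. A query is finitely computable iff its degree is 0, eventually computable iff its degree is at most 1, and computable with at most $k\ge1$ reports and retractions per valuation iff its degree is at most $k$. Queries of infinite degree are not computable even in the limit. For full-Web semantics and for criteria defined by equality tests, we also obtain a normal form and compute the degree whenever it is finite. For one criterion that tests for blank nodes, the classification is $\Pi^1_1$-hard.

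## 1 Introduction

A system that queries Linked Data on the Web sees its input one document at a time. Since servers can generate documents on request, the input may never end. The system must therefore decide, from a finite part of the Web, whether it may report a solution and whether it may stop.

Hartig [9] formalized this situation for SPARQL. Under *full-Web semantics* a query ranges over all documents. Under a *reachability-based semantics* it ranges over the documents found from some seed URIs by following the links that a given criterion accepts. His main theorem [9, Theorem 1] concerns full-Web semantics: no satisfiable query is finitely computable, and such a query is eventually computable if and only if it is monotonic.

For reachability-based semantics, which describe link traversal systems, the corresponding result is one-sided. Monotonic queries are eventually computable, whereas the others may fail to be [9, Theorem 5]. Monotonicity is in fact not the dividing line here.

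*Example 1.* Consider the query that returns the triple with predicate $\mathsf{next}$ if there is exactly one such triple, and returns nothing otherwise. Suppose that only links in $\mathsf{next}$-triples are followed. The query is not monotonic, and infinitely many documents may be reachable. Nevertheless a system can always stop, because it either runs out of links or finds a second $\mathsf{next}$-triple.

**Contributions** We replace monotonicity by a numerical invariant, the degree. We also allow a system to retract solutions, which separates queries that [9] places together as not eventually computable. All results concern core SPARQL in the model of [9].

- For full-Web semantics and every reachability criterion, the degree determines whether a query is finitely computable, whether it is eventually computable, and how many revisions it needs. A query that can be computed in the limit at all needs only a constant number of revisions per valuation (Theorem 1). The two lowest levels of the full-Web case give [9, Theorem 1].
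- Every query has an optimal sound machine. On each Web without unreachable documents, it reports whatever any sound machine reports, and it halts whenever any sound machine halts (Theorem 2).
- For full-Web semantics and criteria defined by equality tests, each finite level has a syntactic normal form and is recursively enumerable, and a finite degree can be computed (Theorems 3 and 4). For a criterion that tests for blank nodes, each finite level is $\Pi^1_1$-hard (Theorem 5).

**Related Work** The computation model goes back to Abiteboul and Vianu [1] and to Mendelzon and Milo [13]. Hartig and Freytag [11] treat conjunctive queries over Linked Data, and Hartig's dissertation [10] develops the framework further. We are not aware of an earlier exact criterion for reachability-based semantics. In distributed computing, the CALM theorem [3] relates sound early output to monotonicity, and free termination [16] describes states in which a result can no longer change.

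Several of our tools are classical. Computation with a bounded number of revisions is due to Putnam [17]. Addison [2] used alternating chains to characterize nested differences. Deciding first-order sentences in the limit by searching for proofs is an idea of Osherson, Stob, and Weinstein [14]; for the connection with mind changes see [12]. Our normal form extends the preservation theorem for monotone first-order queries (see [6]). Arenas and Ugarte [5] applied theorems of this kind to SPARQL.

Under full-Web semantics our proofs adapt these ideas. The constant bound on revisions then parallels the classical fact that a sentence with both an $\exists\forall$ and a $\forall\exists$ form is a Boolean combination of existential sentences (see [7]). Arbitrary reachability criteria need more. A criterion is any computable test, so it need not respect renaming of URIs. Moreover, neither reachability nor the finiteness of documents is a first-order property. Lemmas 1 and 3 and Proposition 1 overcome these obstacles.

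**Structure of the paper** Sections 2 and 3 fix the setting. Section 4 presents the classification, and Section 5 discusses how to recognize the class of a query. Section 6 concludes. The Appendix contains the proofs, which use no result of [9].

## 2 Preliminaries

Let $\mathcal U$, $\mathcal B$, and $\mathcal L$ be disjoint, infinite, decidable sets of URIs, blank nodes, and literals. Their elements are *terms*. A *graph* is a finite or infinite set of RDF triples, that is, a subset of $(\mathcal U\cup\mathcal B)\times\mathcal U\times(\mathcal U\cup\mathcal B\cup\mathcal L)$.

We use SPARQL expressions as in [9, 15]. They are built from triple patterns without blank nodes by AND, UNION, OPT, and FILTER. Filter conditions are Boolean combinations of $?x={?y}$, $?x=a$ with $a\in\mathcal U\cup\mathcal L$, and $\mathrm{bound}(?x)$. An atomic condition with an unbound variable is false.

The result $[\![P]\!]_G$ is a set of *valuations*, which are partial maps from $\mathrm{vars}(P)$ to terms. A triple pattern returns its matches in $G$. AND returns the unions of compatible valuations, UNION is set union, and FILTER is selection. $(P_1\text{ OPT }P_2)$ returns the solutions of $(P_1\text{ AND }P_2)$ and those solutions of $P_1$ that are compatible with no solution of $P_2$. The latter solutions alone are returned by the known abbreviation [4, 19]
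$$P_1\text{ DIFF }P_2\;=\;\bigl(P_1\text{ OPT }(P_2\text{ AND }(?a,?b,?c))\bigr)\text{ FILTER }\neg\mathrm{bound}(?a),$$
where $?a,?b,?c$ are fresh.

## 3 Modeling Queries over a Web of Linked Data

This section recalls the models of [9] and adds retractions to the computation model.

### 3.1 Data Model

A *Web* is a tuple $W=(D,data,adoc)$. Here $D$ is a countable set of documents, $data$ assigns a finite graph to each document, and $adoc$ is a partial surjection from $\mathcal U$ to $D$. Distinct documents share no blank node. (This is the condition described in the text that accompanies [9, Definition 1].)

An *induced subweb* is obtained by keeping a subset of the documents, together with their data and the URIs that are mapped to them.

### 3.2 Query Model

A *reachability criterion* is a computable Boolean function $c(t,u,P)$ of a triple, a URI, and an expression. The criterion $c_{\sf All}$ is always true. The criterion $c_{\sf Match}$ is true if $t$ agrees with some triple pattern of $P$ in all non-variable positions. The next definition covers both kinds of semantics.

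**Definition 1.** A **query** is a tuple $Q=(P,S,c)$ of an expression, a set of seed URIs, and a reachability criterion. Either $S$ is finite and nonempty (**reachability-based semantics**) or $S=\mathcal U$ (**full-Web semantics**).

A **link** of a graph $G$ is a URI $u$ that occurs in a triple $t\in G$ for which $c(t,u,P)$ is true. The set $\mathrm{av}(G)$ of **available** URIs consists of $S$ and the links of $G$.

The **reachable** documents of a Web $W$ form the least set that contains $adoc(u)$ whenever this is defined and $u$ is a seed or a link of the data of a member. The union of their data is $\mathrm{scope}(W)$, and $Q(W)=[\![P]\!]_{\mathrm{scope}(W)}$.

$Q$ is *monotonic* if $Q(W_1)\subseteq Q(W_2)$ whenever $W_1$ is an induced subweb of $W_2$.

### 3.3 Computation Model

An *LD machine* is a deterministic Turing machine with an append-only output tape and a lookup operation. It may look up any URI $u$. It then receives $data(adoc(u))$ or learns that $adoc(u)$ is undefined. It has no other access to the Web.

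We let the machine write a valuation repeatedly. The first occurrence reports the valuation, the second retracts it, the third reports it again, and so on.

**Definition 2.** A query $Q$ is **limit computable** if some LD machine, on every Web $W$, writes each valuation $\mu$ finitely often, and an odd number of times exactly if $\mu\in Q(W)$. For $k\ge1$, it is **$k$-computable** if some such machine writes each valuation at most $k$ times. It is **$0$-computable** if some LD machine halts on every $W$ with output $Q(W)$.

Thus $0$-computable means *finitely computable* and $1$-computable means *eventually computable*, both in the sense of [9].

## 4 Degree and Computability

### 4.1 Definition and Main Result

A Web $W$ is *open* for $Q$ if $\mathrm{av}(\mathrm{scope}(W))$ is infinite. Under full-Web semantics every Web is open. Under a reachability-based semantics, a Web is open exactly if infinitely many of its documents are reachable.

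**Definition 3.** An **alternation of length** $m$ for $Q$, where $1\le m\le\omega$, consists of a valuation $\mu$ and a sequence $W_1,W_2,\dots$ of $m$ Webs such that

1. $W_1$ is open,
2. each Web is an induced subweb of the next, and
3. $\mu\in Q(W_i)$ if and only if $i$ is odd.

The **degree** $\deg(Q)\in\mathbb N\cup\{\infty\}$ is the supremum of the lengths of the alternations for $Q$. It is $0$ if there are none.

Alternations of different lengths may involve unrelated Webs. The following result shows that unbounded lengths always have a single witness.

**Proposition 1.** *Every query of infinite degree has an alternation of length $\omega$.*

We can now state our main result.

**Theorem 1.** *Let $Q$ be a query under full-Web semantics or under any reachability-based semantics.*

1. *For every $k\ge0$, $Q$ is $k$-computable if and only if $\deg(Q)\le k$.*
2. *$Q$ is limit computable if and only if $\deg(Q)$ is finite.*

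*Both equivalences remain true if the machines may use an arbitrary oracle that is independent of the Web.*

### 4.2 Full-Web Semantics

Here every Web is open. Hence degree $0$ means that the query is unsatisfiable, and degree at most $1$ means that it is monotonic. The cases $k=0,1$ of Theorem 1 are therefore [9, Theorem 1]. The remaining cases divide the non-monotonic queries into infinitely many levels.

*Example 2.* Let $t_1,\dots,t_k$ be distinct triples of URIs, and let
$$P_k=t_1\text{ DIFF }(t_2\text{ DIFF }(\cdots\text{ DIFF }t_k)).$$
The empty valuation is a solution over $G$ exactly if the largest $j$ with $t_1,\dots,t_j\in G$ is odd. As $G$ grows, this number cannot decrease, and it can run through $1,\dots,k$. So the degree is exactly $k$. Queries of infinite degree are constructed in Appendix A.8.

### 4.3 Reachability-Based Semantics

The cases $k=0,1$ now give an exact form of [9, Theorem 5].

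**Corollary 1.** *Let $Q$ be a query under any reachability-based semantics.*

1. *$Q$ is finitely computable if and only if $Q(W)=\varnothing$ for every Web $W$ with infinitely many reachable documents.*
2. *$Q$ is eventually computable if and only if $Q(W_1)\subseteq Q(W_2)$ whenever $W_1$ has infinitely many reachable documents and is an induced subweb of $W_2$.*

*Example 3.* The query of Example 1 uses $c_{\sf Match}$ and the expression $P_{\sf only}$, where
$$\begin{aligned}P_{\sf two}&=\bigl((?x,\mathsf{next},?y)\text{ AND }(?v,\mathsf{next},?w)\bigr)\text{ FILTER }\neg(?x={?v}\wedge{?y}={?w}),\\ P_{\sf only}&=\bigl((?x,\mathsf{next},?y)\text{ OPT }P_{\sf two}\bigr)\text{ FILTER }\neg\mathrm{bound}(?v).\end{aligned}$$
The scope of an open Web contains infinitely many $\mathsf{next}$-triples, so the degree is $0$. For the same reason, $P_{\sf only}\text{ UNION }(?v,\mathsf{next},?w)$ has degree $1$ under $c_{\sf Match}$. This second query is non-monotonic, has solutions on Webs with infinitely many reachable documents, and is eventually computable.

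The example corrects two points in [9]. The first query refutes the "only if" direction of Lemma 2 there, according to which a query that can bind a variable cannot terminate on an infinite reachable part. The second query refutes the argument for case (3) in the proof of Theorem 5 there, though not the statement of that theorem.

### 4.4 Soundness and Termination on Individual Webs

A query that is not eventually computable may still have solutions that can be reported safely. Call an LD machine *sound* for $Q$ if, on every Web, it writes only solutions, writes each at most once, and halts only after writing all of them. Call a Web *trim* if all its documents are reachable. Under full-Web semantics every Web is trim.

**Theorem 2.** *Every query $Q$ has a sound machine $M^*$ with the following property. Let $M$ be any sound machine for $Q$, possibly with an oracle, and let $W$ be a trim Web. Then $M^*$ writes on $W$ every valuation that $M$ writes on $W$, and $M^*$ halts on $W$ if $M$ does.*

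## 5 Recognizing the Degree

### 5.1 A Normal Form

For the usual criteria, the degree has a syntactic meaning.

**Definition 4.** A criterion $c$ is a **filter criterion** if from $P$ one can compute a Boolean combination $\chi(s,p,o,x)$ of equalities between its variables, URIs, and literals, such that $c(t,u,P)$ equals $\chi(t,u)$ whenever $u$ occurs in $t$.

Both $c_{\sf All}$ and $c_{\sf Match}$ are filter criteria. A *positive query* is an OPT-free expression followed by a projection onto a set of variables.

**Theorem 3.** *Let $Q=(P,S,c)$ use full-Web semantics or a filter criterion, and let $k\ge0$. Then $\deg(Q)\le k$ if and only if there are $N\in\mathbb N$ and positive queries $R_1,\dots,R_k$ such that*
$$[\![P]\!]_G=R_1(G)\setminus\bigl(R_2(G)\setminus(\cdots\setminus R_k(G))\bigr)$$
*for every graph $G$ with $|\mathrm{av}(G)|\ge N$. For $k=0$ the right-hand side is $\varnothing$.*

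For such a query of finite degree $k\ge1$, a simple strategy therefore attains the optimal bound $k$. The system traverses links until $N$ URIs are available or none is left to look up. From then on it re-evaluates $P$ on the retrieved data and writes the changes. This converges because each solution of a positive query has a finite witness. Under full-Web semantics no waiting is needed.

### 5.2 Decision Problems

Fix full-Web semantics or a reachability criterion. Let $\mathrm{Degree}_k$ be the set of queries of degree at most $k$, and let $\mathrm{Degree}_{\rm fin}$ be the set of queries of finite degree.

**Theorem 4.** *Under full-Web semantics and under every filter criterion:*

1. *The sets $\mathrm{Degree}_k$ and $\mathrm{Degree}_{\rm fin}$ are recursively enumerable.*
2. *There is an algorithm that returns $\deg(Q)$ for every query $Q$ of finite degree.*

*Under full-Web semantics, $c_{\sf All}$, and $c_{\sf Match}$, each of these sets is $\Sigma^0_1$-complete.*

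Some restriction on the criterion is necessary here. Let $c_{\sf Blank}(t,u,P)$ be true exactly if $t$ has a blank node as subject and a fixed URI $\mathsf{see}$ as predicate.

**Theorem 5.** *Under $c_{\sf Blank}$, each of the sets $\mathrm{Degree}_k$ and $\mathrm{Degree}_{\rm fin}$ is $\Pi^1_1$-hard.*

## 6 Conclusions

The computability of a core SPARQL query over Linked Data is determined by its behavior on the Webs that a machine cannot exhaust. The number of times a solution can change status on these Webs is exactly the number of reports and retractions that the query requires. This holds for all reachability criteria, although the difficulty of finding the number depends strongly on the criterion.

Our proofs use the compactness of first-order logic, and they admit Webs that are not themselves computable, as [9] does. They do not cover property paths or aggregation, nor a model restricted to computable Webs.

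## References

1. S. Abiteboul, V. Vianu. Queries and computation on the Web. *Theoretical Computer Science* 239(2), 2000.
2. J. W. Addison. The method of alternating chains. In *The Theory of Models*. North-Holland, 1965.
3. T. J. Ameloot, F. Neven, J. Van den Bussche. Relational transducers for declarative networking. *Journal of the ACM* 60(2), 2013.
4. R. Angles, C. Gutierrez. The expressive power of SPARQL. In *ISWC*, 2008.
5. M. Arenas, M. Ugarte. Designing a query language for RDF: Marrying open and closed worlds. *ACM TODS* 42(4), 2017.
6. M. Benedikt. Interpolation and query rewriting. arXiv:2606.15737, 2026.
7. C. C. Chang, H. J. Keisler. *Model Theory*. Third edition, North-Holland, 1990.
8. D. Harel. Recurring dominoes: Making the highly undecidable highly understandable. *Annals of Discrete Mathematics* 24, 1985.
9. O. Hartig. SPARQL for a Web of Linked Data: Semantics and computability. In *ESWC*, 2012. We refer to the extended version, arXiv:1203.1569.
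10. O. Hartig. *Querying a Web of Linked Data: Foundations and Query Execution*. Studies on the Semantic Web 24, 2016.
11. O. Hartig, J.-C. Freytag. Foundations of traversal based query execution over Linked Data. In *Hypertext*, 2012.
12. E. Martin, A. Sharma, F. Stephan. Unifying logic, topology and learning in parametric logic. *Theoretical Computer Science* 350(1), 2006.
13. A. O. Mendelzon, T. Milo. Formal models of Web queries. *Information Systems* 23(8), 1998.
14. D. N. Osherson, M. Stob, S. Weinstein. A universal inductive inference machine. *Journal of Symbolic Logic* 56(2), 1991.
15. J. Pérez, M. Arenas, C. Gutierrez. Semantics and complexity of SPARQL. *ACM TODS* 34(3), 2009.
16. C. Power, P. Koutris, J. M. Hellerstein. The free termination property of queries over time. arXiv:2502.00222, 2025.
17. H. Putnam. Trial and error predicates and the solution to a problem of Mostowski. *Journal of Symbolic Logic* 30(1), 1965.
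18. F. P. Ramsey. On a problem of formal logic. *Proceedings of the London Mathematical Society* 30, 1930.
19. X. Zhang, J. Van den Bussche, F. Picalausa. On the satisfiability problem for SPARQL patterns. *JAIR* 56, 2016.

## Appendix A: Proofs

Sections A.1 to A.3 provide common tools, and the remaining sections prove the results of the paper. We fix a query $Q=(P,S,c)$. We use the compactness, completeness, and Löwenheim–Skolem theorems [7], and we take all models to be countable.

### A.1 Translation into First-Order Logic

The definition of $[\![P]\!]_T$ makes sense for any ternary relation $T$. Induction on $P$ gives the following facts.

**Fact 1.** Evaluation commutes with injective maps that fix the constants of $P$.

**Fact 2.** If $\mu\in[\![P]\!]_T$, then all values of $\mu$ occur in $T$, and $\mu[tp]\in T$ for some triple pattern $tp$ of $P$ whose variables $\mu$ binds.

We use the usual translation into first-order logic (cf. [4, 5]). For $X\subseteq\mathrm{vars}(P)$, listed as $\bar x$, define $\varphi_{P,X}(T,\bar x)$ as follows.

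- For a triple pattern $tp$, it is $T(tp)$ if $X=\mathrm{vars}(tp)$, and false otherwise.
- For UNION, it is $\varphi_{P_1,X}\vee\varphi_{P_2,X}$.
- For AND, it is $\bigvee_{X_1\cup X_2=X}(\varphi_{P_1,X_1}\wedge\varphi_{P_2,X_2})$.
- For OPT, it is the disjunction of the formula for AND with $\varphi_{P_1,X}\wedge\bigwedge_{Y\subseteq\mathrm{vars}(P_2)}\neg\exists(Y\setminus X)\,\varphi_{P_2,Y}$.
- For FILTER, it is the conjunction of $\varphi_{P_1,X}$ with the condition. Atoms with a variable outside $X$ become false, and the remaining bound-atoms become true.

Here $\varphi_{P_i,X}$ is false if $X\not\subseteq\mathrm{vars}(P_i)$. We abbreviate $\varphi_{P,X}$ to $\varphi_X$. Another induction gives:

**Fact 3.** In any structure in which the constants of $P$ denote themselves, $\varphi_X(T,\bar a)$ holds if and only if $(\bar x\mapsto\bar a)\in[\![P]\!]_T$. In particular, its truth does not depend on the surrounding universe.

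Let $T_1,T_2,\dots$ be ternary relation symbols. Put
$$\alpha_i^X=\begin{cases}\varphi_X(T_i,\bar x)&\text{if $i$ is odd,}\\ \neg\varphi_X(T_i,\bar x)&\text{if $i$ is even,}\end{cases}\qquad\qquad \theta^X_{j,n}=\alpha^X_j\wedge\dots\wedge\alpha^X_n,$$
where $\theta^X_{n+1,n}$ is true. In statements about satisfiability, $\bar x$ is treated as a tuple of new constants. For a valuation $\mu$ with domain $X$, we write $\alpha_i(\mu)$ and $\theta_{j,n}(\mu)$ for the result of substituting $\mu(\bar x)$.

### A.2 Constructing Webs

Call two triples of a graph adjacent if they share a blank node, and call the connected components *blocks*. A *Web graph* is a graph whose blocks are finite. It is *open* if $\mathrm{av}(G)$ is infinite. We write $G\sqsubseteq H$ if $G$ is a union of blocks of $H$. This relation is transitive.

Two Webs *agree on* $E\subseteq\mathcal U$ if each $u\in E$ has either no document in both, or the same document with the same data in both.

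**Lemma 1.**

(a) *Every open graph $H$ is the scope of a trim Web in which infinitely many URIs of $\mathrm{av}(H)$ have no document.*

(b) *Let $W$ be an open trim Web and let $E\subseteq\mathcal U$ be finite. There is a finite $F\sqsubseteq\mathrm{scope}(W)$ such that every open graph $H\sqsupseteq F$ is the scope of a trim Web that agrees with $W$ on $E$.*

*Proof.* For (b), choose for each document in $adoc(E)$ a path by which it is reached from a seed. Let $E'$ consist of $E$ and the finitely many URIs looked up along these paths. Let $W_0$ be the Web obtained by restricting $adoc$ to $E'$. It is finite and trim, and its scope $F$ satisfies $F\sqsubseteq\mathrm{scope}(W)$.

If $\mathrm{av}(F)\subseteq E'$, then $W_0$ contains all reachable documents of $W$, and $W$ is not open. So there is some $u_1\in\mathrm{av}(F)\setminus E'$. For (a), let $W_0$, $E'$, and $F$ be empty, and take $u_1\in S$.

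In both cases we now extend $W_0$. List the blocks of $H\setminus F$ as $B_1,B_2,\dots$, padding the list with empty sets if necessary. Choose distinct $u_2,u_3,\dots\in\mathrm{av}(H)\setminus(E'\cup\{u_1\})$ so that infinitely many elements of $\mathrm{av}(H)$ remain unchosen. Let $B_i'$ be a block of $H$ that has $u_{i+1}$ as a link, or the empty set if $u_{i+1}\in S$.

For each $i\ge1$, add a new document with URI $u_i$. Its data is $B_i\cup B_i'$, without the blocks that lie in $F$ or in an earlier document. Each document is a finite union of blocks, and no blank node is shared. By induction on $i$, the URI $u_i$ is available from $F$ and the first $i-1$ new documents. Hence the resulting Web is trim and has scope $H$. Nothing has changed on $E'$, and the unchosen URIs outside $E'$ have no document. ∎

A *graph alternation* of length $m$ is a valuation $\mu$ with $m$ open graphs $G_1\sqsubseteq G_2\sqsubseteq\cdots$ such that $\mu\in[\![P]\!]_{G_i}$ exactly for odd $i$.

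**Lemma 2.** *For $1\le m\le\omega$, $Q$ has an alternation of length $m$ if and only if it has a graph alternation of length $m$.*

*Proof.* A document that is reachable in an induced subweb is reachable in the whole Web. So the scopes of an alternation form a graph alternation.

Conversely, obtain $W_1$ from $G_1$ by Lemma 1(a). Turn each block of $\bigcup_iG_i$ outside $G_1$ into a document, and give it its own unused URI from $\mathrm{av}(G_1)$. Let $W_i$ consist of $W_1$ and the new documents whose blocks lie in $G_i$. Then $\mathrm{scope}(W_i)=G_i$, and each Web is an induced subweb of the next. ∎

### A.3 The Theory of a Web Graph

We use all terms as constant symbols. For a Web graph $G$, the theory $\Delta(G)$ has the following axioms, for all $i\ge1$.

- **(D1)** Distinct terms denote distinct elements, $T_i\subseteq T_{i+1}$, and no literal is the first or second component of a triple in $T_i$.
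- **(D2)** $T_1(t)$ holds for each $t\in G$.
- **(D3)** For each blank node $b$ of $G$, every triple in $T_i$ that contains $b$ is one of the finitely many triples of $G$ that contain $b$.

The *standard model* of $\Delta(G)$ has the set of all terms as its universe and interprets every $T_i$ as $G$. In any model we identify a term with the element it denotes.

**Lemma 3.** *Let $G$ be open, let $F\sqsubseteq G$ be finite, and let $\mathfrak M$ be a model of $\Delta(G)$. There is an injection $\rho$ from $\mathfrak M$ into the terms that fixes the constants of $P$ and the terms of $F$, such that the sets $H_i=\rho(T_i^{\mathfrak M})$ are open graphs with $F\sqsubseteq H_1\sqsubseteq H_2\sqsubseteq\cdots$.*

*Consequently, if $\Delta(G)$ is satisfiable together with the first $m\le\omega$ formulas $\alpha_1^X,\alpha_2^X,\dots$, then $Q$ has an alternation of length $m$.*

*Proof.* Split the URIs that occur neither in $P$ nor in $F$ into four infinite sets. Every triple avoids at least one of them. Hence one of the sets, say $U_0$, is such that the triples of $G$ avoiding $U_0$ form an open graph $G_0$.

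Let $\rho$ fix all literals, all URIs outside $U_0$, and all blank nodes of $G$. Let it map the remaining elements of $\mathfrak M$ injectively into $U_0$.

By (D1), literals occur in $H_i$ only as objects. By (D2) and (D3), the triples of $H_i$ with a blank node are exactly the images of the triples of $G$ with a blank node. Thus $H_i$ is a graph, and each of its blocks is either the image of a block of $G$ or a single triple without blank nodes. This shows that $H_i$ is a Web graph and gives the relations $\sqsubseteq$. Moreover, $H_i$ is open because it contains $G_0$.

The consequence follows from Facts 1 and 3 and Lemma 2. ∎

### A.4 Proof of Proposition 1

By Lemma 2 there are graph alternations of unbounded finite length. We may assume that their valuations have a common domain $X$.

Suppose first that $S=\mathcal U$. Then the empty graph is open. An alternation $G_1,\dots,G_m$ yields a model of $\Delta(\varnothing)\cup\{\theta^X_{1,m}\}$ with $T_i=G_{\min(i,m)}$. Compactness and Lemma 3 give an infinite alternation. From now on, let $S$ be finite.

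**Flowers.** A *flower* is an open graph $\{\pi(\bar e_1),\pi(\bar e_2),\dots\}$ of the following form. Its *pattern* $\pi$ is a triple of URIs, literals, and variables $y_1,\dots,y_r$, where $1\le r\le3$ and each of these variables occurs. The entries of all the $r$-tuples $\bar e_n$ are pairwise distinct terms, different from the constants of $P$ and $\pi$.

Every open graph contains a flower, by the usual sunflower argument. Choose infinitely many distinct triples that provide pairwise distinct links. Pass to a subsequence in which all triples have the same equalities between positions, and each position is either constant or injective. A constant entry is not a blank node, because blocks are finite. An injective position takes each value at most once, so we can thin out the sequence to make the non-constant entries of each triple new.

Two patterns $\pi,\pi'$ have the same *shape* if some injection, defined on the constants of $P$ and $\pi$, turns $\pi$ into $\pi'$, fixes the constants of $P$, and maps URIs to URIs and literals to literals. There are finitely many shapes.

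For a relation $R$ on a universe that contains all terms, put
$$R^\pi=R\cup\{\pi(\bar f_1),\pi(\bar f_2),\dots\},$$
where the entries of the $\bar f_n$ are distinct new elements outside that universe. We distinguish two cases, according to whether this operation can affect a solution.

**Case 1:** *Some open graph $G$ contains a flower with pattern $\pi$ such that some valuation $\mu$ into the terms is a solution over exactly one of $G$ and $G^\pi$.*

Let $\mathfrak M_0$ have all terms as its universe, each named by itself, and the relation $R_0=G$. We build an elementary chain $\mathfrak M_0\preceq\mathfrak M_1\preceq\cdots$ whose relations satisfy $R_n^\pi\subseteq R_{n+1}$, for a suitable choice of the new elements.

To obtain $\mathfrak M_{n+1}$, take the elementary diagram of $\mathfrak M_n$. Add the atoms $R(\pi(\bar f_j))$ for $j\ge1$, and add that the entries of the $\bar f_j$ differ from each other and from all elements of $\mathfrak M_n$. Every finite part of this theory is satisfied in $\mathfrak M_n$ by sufficiently late members of the flower. So the theory has a model.

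By elementarity, $\mu$ has the same status over $R_n$ as over $R_0$. It also has the same status over $R_n^\pi$ as over $R_0^\pi$. To see this, keep only the finitely many constants of $P$, $\pi$, and $\mu$ in the signature. Duplicator wins every finite Ehrenfeucht–Fraïssé game on $\mathfrak M_0$ and $\mathfrak M_n$. Extend her strategy by answering each new element with the corresponding new element on the other side. Whether a triple with a new element belongs to the relation depends only on its new elements and on the named constants of $\pi$. So the extended strategy wins, and the two extended structures are elementarily equivalent.

Hence the status of $\mu$ changes at every step of
$$R_0\subseteq R_0^\pi\subseteq R_1\subseteq R_1^\pi\subseteq\cdots.$$
Drop the first relation if $\mu$ is not a solution over it. Interpret $T_1,T_2,\dots$ by the resulting sequence, in the union of the $\mathfrak M_n$. Each $T_i$ contains $G$ and is contained in some $R_n$. By elementarity, $R_n$ satisfies the conditions on literals and blank nodes in (D1) and (D3). We therefore have a model of $\Delta(G)$ and all $\alpha_i(\mu)$, and Lemma 3 applies.

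**Case 2:** *Case 1 does not hold.*

Choose a shape for which there are arbitrarily long graph alternations, with domain $X$, whose first graph contains a flower of that shape. Fix one such flower $Z=\{\pi(\bar e_n):n\ge1\}$. By compactness and Lemma 3, it suffices to satisfy $\Delta(Z)\cup\{\theta^X_{1,m}\}$ for arbitrarily large $m$.

Take one of these alternations $\mu,G_1,\dots,G_m$, and let $\pi'$ be the pattern of its flower. Every $G_i$ contains this flower. Since Case 1 fails, $\mu$ is a solution over $G_i^{\pi'}$ exactly for odd $i$. Use the same new tuples $\bar f_n$ for all $i$, and interpret $T_i$ as $G_{\min(i,m)}^{\pi'}$ and $\bar x$ as $\mu(\bar x)$. Interpret the constant symbols as follows.

- The constants of $P$ denote themselves.
- The constants of $\pi$ denote the corresponding constants of $\pi'$.
- The entries of $\bar e_n$ denote the corresponding entries of $\bar f_n$.
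- All other terms denote distinct additional elements that occur in no triple.

This interpretation is injective. The triple $\pi(\bar e_n)$ denotes $\pi'(\bar f_n)$, which is the only triple that contains an entry of $\bar f_n$. This gives (D2), (D3), and the condition on those literals that are entries of some $\bar e_n$. A literal of $P$ or $\pi$ denotes a literal, which occurs only as an object in the $G_i$ and in $\pi'$. So (D1) holds as well. Finally, $\theta^X_{1,m}$ holds by Fact 3. ∎

### A.5 Proof of Theorem 1

**Only if:** We use only that a run is determined by the answers to its lookups. The argument therefore applies to machines with oracles.

*Finite computability.* Suppose that $M$ computes $Q$ and always halts, but $\deg(Q)\ge1$. Then $\mu\in[\![P]\!]_G$ for some $\mu$ and some open graph $G$. Delete from $G$ the finitely many blocks that contain a triple $\mu[tp]$ with $tp$ a triple pattern of $P$. The remaining graph $G^-\sqsubseteq G$ is open, and $\mu\notin[\![P]\!]_{G^-}$ by Fact 2.

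Run $M$ on a trim Web with scope $G^-$. It halts without writing $\mu$, after looking up a finite set $E$ of URIs. By Lemma 1(b), some Web with scope $G$ agrees with this Web on $E$. On that Web the output of $M$ is wrong.

*Revisions.* Let $M$ compute $Q$ in the limit, and let $\mu,G_1,G_2,\dots$ be a graph alternation. We choose trim Webs $W_i$ with scope $G_i$ and times $s_1<s_2<\cdots$ such that:

- in its first $s_i$ steps on $W_i$, $M$ writes $\mu$ a number of times that has the parity of $i$;
- $W_{i+1}$ agrees with $W_i$ on the set $E_i$ of URIs looked up in these steps.

Lemma 1(a) provides $W_1$. The time $s_i$ exists because $M$ is correct on $W_i$. Lemma 1(b) then provides $W_{i+1}$, since $F\sqsubseteq G_i\sqsubseteq G_{i+1}$.

The runs on $W_i$ and $W_{i+1}$ coincide for $s_i$ steps. So $M$ writes $\mu$ at least $i$ times in its first $s_i$ steps on $W_i$. Hence a $k$-computable query with $k\ge1$ has degree at most $k$.

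If $\deg(Q)=\infty$, Proposition 1 lets us take the alternation to be infinite. The sets $E_i$ increase. Let $W_\infty$ agree with $W_i$ on $E_i$ for every $i$, and let no URI outside $\bigcup_iE_i$ have a document. Any two documents of $W_\infty$ belong to a common $W_i$, so $W_\infty$ is a Web. On it, $M$ writes $\mu$ infinitely often. Thus $Q$ is not limit computable.

**If:** Let $G$ be the scope of the input Web. The machine runs two processes in alternation.

The *traversal* looks up the available URIs in a fair order. It retrieves exactly the reachable documents, and it ends if and only if the Web is not open.

The *proof search* enumerates the consequences of $\Delta(G)$. This is possible because $\Delta(G)$ is the union of $\Delta(\varnothing)$ and the theories $\Delta(data(d))$ of the reachable documents $d$. Indeed, all triples with a given blank node lie in one document.

*Case $k=0$.* The machine halts with empty output when it finds a proof of $\bigwedge_X\neg\exists\bar x\,\varphi_X(T_1,\bar x)$. This is correct, as the standard model shows. If the traversal ends first, the machine outputs $[\![P]\!]_G$ and halts. If $G$ is open, the proof exists, since otherwise Lemma 3 would give an alternation of length $1$.

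*Case $k\ge1$.* Put $n=k+1$. Call $j\in\{1,\dots,n\}$ *refuted* for $\mu$ if $\Delta(G)\vdash\neg\theta_{j,n}(\mu)$. We first show:

> $(*)$ If some index is refuted for $\mu$, and $j^*$ is the largest one, then $\mu\in[\![P]\!]_G$ if and only if $j^*$ is even.

By the maximality of $j^*$, there is a model of $\Delta(G)\cup\{\theta_{j^*+1,n}(\mu)\}$. If $j^*=n$, take the standard model. Reinterpret $T_1,\dots,T_{j^*}$ as $G$. The result is still a model of this theory. Since $j^*$ is refuted, $\alpha_{j^*}(\mu)$ is false in it. By Fact 3, this is $(*)$.

The machine keeps a counter $j_\mu$ for each valuation, initially $1$. When it finds a refutation of some $j>j_\mu$, it writes $\mu$ exactly $j-j_\mu$ times and sets $j_\mu=j$. So $\mu$ has been written $j_\mu-1\le k$ times.

If $G$ is open, then $1$ is refuted for every $\mu$, by Lemma 3 and $\deg(Q)<n$. Hence $j_\mu$ converges to $j^*$, and the final parity is correct by $(*)$.

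If the traversal ends, the machine stops the proof search and evaluates $P$ over the finite graph $G$. It writes once more each of the finitely many valuations whose parity is wrong, and halts. If such a valuation has $j_\mu=1$, it is written once in total. If it has $j_\mu>1$, then $(*)$ gives $j_\mu<j^*\le n$, and it is written $j_\mu\le k$ times in total.

This proves part 1. A query of finite degree is $k$-computable for some $k\ge1$, and hence limit computable, which completes part 2. ∎

### A.6 Proof of Theorem 2

For a finite set $\Omega$ of valuations, let $\varepsilon_\Omega$ be the first-order sentence stating that $[\![P]\!]_{T_1}=\Omega$. The machine $M^*$ runs the traversal and the proof search of A.5, and it never repeats an output.

- When it proves $\alpha_1(\mu)$, it writes $\mu$.
- When it proves some $\varepsilon_\Omega$, it writes the rest of $\Omega$ and halts.
- When the traversal ends, it writes the rest of the result and halts.

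The standard model shows that $M^*$ is sound. On a Web that is not open, it halts with the complete result. So let $W$ be open and trim, with scope $G$.

Suppose that $M$ writes $\mu$ on $W$ after looking up the URIs in a finite set $E$. Take $F$ from Lemma 1(b). By Fact 2, we can add finitely many blocks of $G$ to $F$ so that it contains all values of $\mu$. If $\Delta(G)\nvdash\alpha_1(\mu)$, then Lemma 3 gives an open $H_1\sqsupseteq F$ with $\mu\notin[\![P]\!]_{H_1}$. Some Web with scope $H_1$ agrees with $W$ on $E$, and $M$ writes $\mu$ on it. This contradicts soundness. So the proof exists, and $M^*$ either finds it or halts earlier with all solutions.

Suppose that $M$ halts on $W$ with output $\Omega$. We argue in the same way, with $F$ containing all values of the valuations in $\Omega$. If $\Delta(G)\nvdash\varepsilon_\Omega$, we obtain a Web on which $M$ halts with output $\Omega$ although the result is different. So $\Delta(G)\vdash\varepsilon_\Omega$, and $M^*$ halts. ∎

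### A.7 Proof of Theorem 3

Let $C$ be the finite set of constants of $P$ and, for a filter criterion, of $\chi$. Let $\Gamma$ be (D1) restricted to the constants in $C$.

An element $x$ is a *candidate* of $T$ if it occurs in some $t\in T$ with $\chi(t,x)$. Let $\lambda_N(T)$ state that $T$ has at least $N$ candidates. Under full-Web semantics, let $\lambda_N$ be true instead.

**Lemma 4.** *For finite $m\ge1$, $Q$ has an alternation of length $m$ if and only if $\Gamma\cup\{\lambda_N(T_1):N\ge1\}\cup\{\theta^X_{1,m}\}$ is satisfiable for some $X$.*

*Proof.* A graph alternation gives a model, because links are candidates. Conversely, given a model, map its elements outside $C$ injectively into $\mathcal U\setminus C$. The relations $T_i$ become graphs without blank nodes, and the candidates outside $C$ become links. By Facts 1 and 3 we obtain a graph alternation. ∎

**If:** In a graph alternation, consider the largest $j\le k$ such that $\mu$ belongs to all of $R_1(G_i),\dots,R_j(G_i)$. This number is odd for $i=1$, does not decrease with $i$, and changes parity at every step. So the length is at most $k$.

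**Only if:** Put $n=k+1$. By Lemma 4 and compactness, there is an $N$ such that $\Gamma\cup\{\lambda_N(T_1),\theta^X_{1,n}\}$ is unsatisfiable for all $X$. Fix $X$ and omit it from the notation.

Call a formula $\psi(T,\bar x)$ *positive* if it is built from $T$-atoms, equalities, negated equalities, true, and false by $\wedge$, $\vee$, and $\exists$. Starting with the positive formula $\psi_1=\lambda_N$, we construct positive $\psi_2,\dots,\psi_n$ such that
$$\Gamma\cup\{\psi_j(T_j,\bar x),\ \theta_{j,n}\}\text{ is unsatisfiable}\qquad(j\le n),\tag{1}$$
$$\Gamma\models\psi_j(T_j,\bar x)\wedge\alpha_j\rightarrow\psi_{j+1}(T_j,\bar x)\qquad(j<n).\tag{2}$$

Given $\psi_j$ with $j<n$, let $\Psi$ be the set of positive $\psi$ for which $\Gamma\cup\{\psi(T_{j+1},\bar x),\theta_{j+1,n}\}$ is unsatisfiable. This set is closed under finite disjunctions. We claim that every model $(\mathfrak M,\bar a)$ of $\Gamma\cup\{\psi_j(T_j,\bar x),\alpha_j\}$ satisfies $\psi(T_j,\bar a)$ for some $\psi\in\Psi$. Compactness then yields a single $\psi_{j+1}\in\Psi$ with (2), and membership in $\Psi$ is (1) for $j+1$.

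Suppose the claim fails for $(\mathfrak M,\bar a)$. Name the elements of $\mathfrak M$. Consider the inequalities between distinct elements and the atoms $T_{j+1}(t)$ for $t\in T_j^{\mathfrak M}$. After existential quantification, any finite set of these statements becomes a positive formula that is true of $T_j^{\mathfrak M}$ and $\bar a$. That formula is not in $\Psi$. By compactness, all these statements therefore hold in some model of $\Gamma\cup\{\theta_{j+1,n}(\bar a)\}$.

In this model, reinterpret $T_1,\dots,T_j$ as $T_j^{\mathfrak M}$. Then $\Gamma$ and $\theta_{j+1,n}(\bar a)$ still hold. The formula $\psi_j(T_j,\bar a)$ holds because it is existential, and $\alpha_j(\bar a)$ holds by Fact 3. This contradicts (1) and proves the claim.

Now take a model of $\Gamma$ in which all $T_i$ equal one relation $T$ satisfying $\lambda_N$. For a tuple $\bar a$, let $j$ be maximal such that $\psi_1,\dots,\psi_j$ all hold of $\bar a$. By (2), or by (1) if $j=n$, the formula $\alpha_j(\bar a)$ is false. So $\varphi_X(T,\bar a)$ holds exactly if $j$ is even. That is,
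$$\varphi_X\ \leftrightarrow\ \psi_2\wedge\neg\bigl(\psi_3\wedge\neg(\cdots\wedge\neg\psi_n)\bigr),\tag{3}$$
where the right-hand side is false if $n=1$. Under full-Web semantics this applies to every graph. Otherwise it applies to every graph with at least $N+|S|$ available URIs.

It remains to turn the formulas into SPARQL. Let $P^+$ arise from $P$ by replacing each $(P_1\text{ OPT }P_2)$ by $((P_1\text{ AND }P_2)\text{ UNION }P_1)$. Then $[\![P]\!]_G\subseteq[\![P^+]\!]_G$, so (3) remains true if we conjoin $\varphi_{P^+,X}$ to each of $\psi_2,\dots,\psi_n$. Write each resulting formula as a disjunction of existentially quantified conjunctions. Every disjunct contains a $T$-atom, and its $T$-atoms cover $X$.

We evaluate these formulas in the infinite universe of all terms. Trivial equalities and inequalities can be simplified away. A quantified variable that occurs in no $T$-atom can then be eliminated through an equality or dropped with its inequalities. Disjuncts with a literal as subject or predicate can be deleted.

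Each remaining disjunct is an AND of triple patterns with a FILTER. Choose its quantified variables outside $\mathrm{vars}(P)$. Let $R_j$ be the UNION of the disjuncts obtained from $\psi_{j+1}$, over all $X$, projected onto $\mathrm{vars}(P)$. An empty union is expressed by an unsatisfiable filter. ∎

### A.8 Proof of Theorem 4

**Enumerability.** By Lemma 4 and compactness, $\deg(Q)\le k$ holds exactly if there is an $N$ such that $\Gamma\cup\{\lambda_N(T_1),\theta^X_{1,k+1}\}$ is unsatisfiable for all $X$. This condition is recursively enumerable, uniformly in $Q$ and $k$.

**Computing a finite degree.** First find some $k\ge\deg(Q)$ by enumeration. Next search for an $N$ and, for each $X$, a Boolean combination $\delta_X$ of existential formulas such that
$$\Gamma\cup\{\lambda_N(T_1)\}\vdash\forall\bar x\,\bigl(\varphi_X(T_1,\bar x)\leftrightarrow\delta_X(T_1,\bar x)\bigr).$$
The search succeeds by (3). The equivalence then holds for every $T_i$, because $T_i$ also satisfies $\lambda_N$ and the condition on literals.

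It remains to decide the condition of Lemma 4 for each $m\le k$ and each $X$. Replace $\varphi_X$ by $\delta_X$ in $\theta^X_{1,m}$, and conjoin the finitely many axioms of $\Gamma$ that concern only $C$ and $T_1,\dots,T_m$. The result has an $\exists^*\forall^*$ prenex form. Replacing the existential variables by constants gives a universal sentence $\sigma$, say with $r$ variables. Satisfiability of such sentences is decidable, since the constants generate a finite submodel. This settles full-Web semantics.

For a filter criterion we must decide whether $\sigma$ has a model in which $T_1$ has infinitely many candidates. We use Ramsey's method [18]. Let $\ell=\max(r,6)$, and introduce quadruples $\bar z_1,\dots,\bar z_\ell$ of new constants. Let $\eta$ be the quantifier-free sentence that states the following.

- Each $\bar z_i=(s_i,p_i,o_i,x_i)$ witnesses that $x_i$ is a candidate of $T_1$, and the $x_i$ are distinct.
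- Two atomic sentences are equivalent whenever one arises from the other by an order-preserving replacement of the indices of the $\bar z_i$ that occur in it.

If $\sigma$ has a model with infinitely many candidates, then $\sigma\wedge\eta$ is satisfiable by the infinite Ramsey theorem.

Conversely, take a model of $\sigma\wedge\eta$. Assign truth values to the atomic sentences over the constants of $\sigma$ and infinitely many $\bar z_i$ by moving their indices, in order, into $\{1,\dots,\ell\}$. This is well defined by $\eta$. Every ground instance of $\sigma$ or of an equality axiom involves at most $\ell$ indices, and is therefore true. The constants modulo equality thus form a model of $\sigma$ with infinitely many candidates. So it suffices to test $\sigma\wedge\eta$ for satisfiability.

**Hardness.** We use the known simulation of first-order logic in SPARQL [4, 19] in the following form. Fix a triple $t_0$ of URIs that are used for nothing else.

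**Lemma 5.** *From a first-order sentence $\sigma$ over $T$ with URIs as constants, one can compute an expression $P_\sigma$ that contains a pattern $(?a,?b,?c)$ and has the following result over any graph $G$. If $t_0\in G$ and $G$ satisfies $\sigma$, with quantifiers ranging over the terms of $G$, the result consists of the empty valuation. Otherwise it is empty.*

*Proof.* Assume $t_0\in G$. For each subformula $\beta(\bar x)$ we build an expression $E_\beta$ whose solutions bind $\bar x$ and restrict exactly to the satisfying assignments of $\beta$. All its other variables are fresh.

Let $A_{\bar x}$ be the AND of $t_0$ and, for each $x$ in $\bar x$, the expression $(x,y,z)\text{ UNION }(y,x,z)\text{ UNION }(y,z,x)$ with fresh $y,z$. A $T$-atom becomes a triple pattern, and an equality becomes a filter on $A_{\bar x}$. Conjunction becomes AND. An existential quantifier renames its variable to a fresh one. The formula $\neg\beta$ becomes $A_{\bar x}\text{ DIFF }E_\beta$.

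Put $P_\sigma=t_0\text{ DIFF }(t_0\text{ DIFF }E_\sigma)$. This expression also has the required empty result if $t_0\notin G$. ∎

Let $\tau$ state that some object of a $\mathsf{next}$-triple is not the subject of a $\mathsf{next}$-triple. Starting from a graph without $\mathsf{next}$-triples, add successively
$$(a_1,\mathsf{next},b_1),\ (b_1,\mathsf{next},b_1),\ (a_2,\mathsf{next},b_2),\ (b_2,\mathsf{next},b_2),\ \dots\tag{4}$$
with distinct URIs $a_i,b_i$. Then $\tau$ is alternately true and false.

Unsatisfiability of first-order sentences $\sigma$ with one binary relation is $\Sigma^0_1$-complete. Let $\sigma^*$ state that the set $\{a:(a,\mathsf{dom},\mathsf{dom})\in G\}$ is nonempty and satisfies $\sigma$ under the relation given by the $\mathsf{edge}$-triples. Consider the query with expression $P_{\sigma^*\wedge\tau}$, using any fixed seed in the reachability-based cases. For this expression, $c_{\sf Match}$ coincides with $c_{\sf All}$.

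If $\sigma$ is unsatisfiable, the degree is $0$. Otherwise, encode a countable model of $\sigma$ by URIs, and add $t_0$ and infinitely many triples $(u,\mathsf{pad},u)$. This graph is open under all three semantics, and (4) produces an infinite graph alternation. The same reduction therefore proves hardness for every $\mathrm{Degree}_k$ and for $\mathrm{Degree}_{\rm fin}$. ∎

### A.9 Proof of Theorem 5

Harel [8] proved that the following problem is $\Sigma^1_1$-complete. Given a finite set of domino types and a type $d_0$ among them, is there a tiling of $\mathbb N\times\mathbb N$ in which $d_0$ occurs infinitely often in the first column?

Represent the domino types by URIs. Let $\sigma$ state the following.

1. The elements $a$ with $(a,\mathsf{dom},\mathsf{dom})\in G$ are linearly ordered by the $\mathsf{less}$-triples. The order has a least element $0$, and every element has an immediate successor.
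2. For each pair $x,y$ of these elements there is exactly one type $d$ with $(x,d,y)\in G$. The types of horizontally and vertically adjacent pairs match.
3. For every subject $h$ of a $\mathsf{see}$-triple, there is an element $a$ of the order with $(0,d_0,a)\in G$ such that the $\mathsf{see}$-objects of $h$ are exactly the elements $y\le a$.

Consider $P_{\sigma\wedge\tau}$ under $c_{\sf Blank}$, with any fixed seed.

Suppose that an open graph satisfies $\sigma$. Then infinitely many URIs are $\mathsf{see}$-objects of blank nodes, while each blank node has only finitely many $\mathsf{see}$-objects. By condition 3, infinitely many elements $a$ have finitely many predecessors and satisfy $(0,d_0,a)\in G$. The elements with finitely many predecessors form a copy of $\mathbb N$, and condition 2 gives the required tiling on it. Hence, if there is no such tiling, no open graph has a solution, and the degree is $0$.

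Conversely, suppose the tiling exists. Encode it and the order of $\mathbb N$ by URIs, and add $t_0$. For each $a$ with $d_0$ at position $(0,a)$, add a new blank node whose $\mathsf{see}$-objects are $0,\dots,a$. This graph has finite blocks and infinitely many links, and it satisfies $\sigma$. Adding the triples (4) gives an infinite graph alternation, so the degree is infinite.

The complement of Harel's problem thus reduces to every $\mathrm{Degree}_k$ and to $\mathrm{Degree}_{\rm fin}$. ∎
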